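# Coverability by Counting Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Piterman characterized when the language of a deterministic transducer can be written on the branches of a tree of given branching degree. This is possible exactly when the transducer has a weight distribution, provided that it has no unreachable states and no parallel transitions. We give a shorter proof of this theorem. To obtain weights, we cover the language of each state with as few trees as possible and delete their roots. To obtain a tree, we split each state into copies and follow runs backwards. The proof also produces a finite-state covering system, whose size is optimal up to a factor equal to the number of states of the transducer. The same splitting proves their sufficient condition for covering under a deterministic Büchi specification, once a missing positivity requirement is added.

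## 1 Introduction

*Realizability and coverability.* In realizability, we look for a system all of whose behaviors are allowed by a specification [PR89]. Chatterjee and Piterman [CP18] introduced the dual requirement that every word of a given language be the output of the system on some input. A system with $k$ possible inputs is a labeled $k$-ary tree. The question is therefore whether the language fits on the branches of one such tree.

*The weight characterization.* The main result of [CP18], Theorem 2 there, answers this question for a language given by a deterministic transducer. A covering tree exists if and only if the states and transitions can be given integer weights that satisfy certain local inequalities.

Their proof is the only earlier one we know. It is elementary, and both of its directions label the infinite tree by runs of the transducer. One direction builds a partial labeling by induction, maintaining three invariants. The other counts the nodes that carry each run, minimizes over the runs that end in a given state, and extracts transition weights from the children of a minimizing set of nodes.

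*Our results.* We prove the theorem without labeling a tree by runs. We assume that the transducer has no unreachable states and no parallel transitions. The original proof needs this as well, and the statement fails without it (Remark 1). Our argument rests on two observations.

- The least number of trees that together cover the language of a state is already a valid weight. To check the inequality, delete the roots.
- Weights describe a finite machine with $w(q)$ copies of each state $q$. If every copy of every successor of $q$ is entered from some copy of $q$, then any run can be traced backwards through the copies.

The weights now depend only on the languages of the states, and they form the least solution of the inequalities. The covering system is finite-state and of nearly optimal size (Corollary 1). The second observation also replaces the two longer inductions that [CP18] uses for Büchi specifications (Section 4).

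*Related work.* The problem, the characterization, and the count of $k$ children per node behind it are due to [CP18]. Splitting states according to an integer vector is a classical technique. The closest construction we know is Dekking's [Dek78], presented in [ADQ20]. It splits letters into copies according to an eigenvector and redistributes their images evenly to obtain a uniform substitution. In constrained coding, state splitting is driven by the reverse of our inequality [ACH83]. The inequality in our direction is used for compression in [FMR00] and for building regular trees in [BBP00]. Our lower bound on the size of a system is analogous to the bound for encoders in [MR91]. The proofs below use none of these results.

## 2 Background

Fix a finite alphabet $\Sigma$ and a finite set $\Upsilon$ of directions, with $k=|\Upsilon|\ge 1$.

**Transducers.** A *transducer* is $\mathcal D=\langle\Psi,\Sigma,Q,\eta,q_0,L\rangle$. It has finite sets $\Psi$ of directions and $Q$ of states, a partial transition function $\eta:Q\times\Psi\to Q$, a start state $q_0$, and a labeling $L:Q\to\Sigma$. It is *full* if $\eta$ is total. We write $q\to q'$, and call $q'$ a *successor* of $q$, if $\eta(q,\psi)=q'$ for some $\psi$. A *run* is a finite path $q_0\to q_1\to\dots\to q_n$.

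Let $L_q$ be the set of words, read off the state labels, of the finite paths that start in $q$. Every word in $L_q$ begins with $L(q)$. The *language* of $\mathcal D$ is $L(\mathcal D)=L_{q_0}$.

A transducer is *deterministic* if distinct successors of a state have distinct labels. Two transitions are *parallel* if they have the same source and the same target. Deleting unreachable states, and keeping one transition from each parallel class, changes neither the language nor determinism.

**Trees.** A *tree* is a map $\tau:\Upsilon^*\to\Sigma$. Its language consists of the words $\tau(\varepsilon)\tau(v_1)\tau(v_1v_2)\cdots\tau(v_1\cdots v_n)$, for $n\ge0$ and $v_i\in\Upsilon$. A family of trees *covers* a language if the union of their languages contains it. Families are counted with multiplicity. A full transducer with directions $\Upsilon$ unwinds into a tree with the same language. We call such a transducer a *system*.

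## 3 Simple Covering

Throughout, $\mathcal D$ is deterministic and has no unreachable states and no parallel transitions.

**Definition 1** [CP18]**.** The language $L(\mathcal D)$ is *coverable* with branching $\Upsilon$ if a single tree covers it. A *weight distribution* assigns natural numbers $w(q)$ to the states and $w(q,\psi,q')$ to the transitions so that

- $w(q_0)=1$;
- the transitions leaving a state $q$ have total weight at most $k\,w(q)$;
- every transition satisfies $w(q,\psi,q')\ge w(q')$ and $w(q,\psi,q')>0$.

Transition weights can be eliminated. A weight distribution exists if and only if there are *positive* integers $w(q)$ with

$$
w(q_0)=1\qquad\text{and}\qquad \sum_{q\to q'}w(q')\;\le\;k\,w(q)\quad\text{for every }q\in Q. \tag{1}
$$

Indeed, given a weight distribution, the numbers $\max(1,w(q))$ satisfy (1). Given a solution of (1), give each transition the weight of its target.

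For example, let $\Upsilon=\{0,1\}$. Take three states $a,b,c$, each labeled by its name, with start state $a$ and transitions $a\to b$, $b\to a$, $b\to b$, $b\to c$, and $c\to a$. The weights $w(a)=w(c)=1$ and $w(b)=2$ solve (1). Splitting $b$ into two copies gives the following system.

| state | $a$ | $b_1$ | $b_2$ | $c$ |
|---|---|---|---|---|
| on input $0$ | $b_1$ | $a$ | $b_1$ | $a$ |
| on input $1$ | $b_2$ | $c$ | $b_2$ | $c$ |

To find the word $abba$ in this system, read it from the end. The state $a$ is entered from $b_1$, which is entered from $b_2$, which is entered from $a$. The general construction works in the same way.

**Theorem 1** [CP18, Theorem 2]**.** *Let $\mathcal D$ be a deterministic transducer with no unreachable states and no parallel transitions. Then $L(\mathcal D)$ is coverable with branching $\Upsilon$ if and only if $\mathcal D$ has a weight distribution.*

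*Proof.* $\Leftarrow$ Let $w$ solve (1). Make $w(q)$ copies of each state $q$, all labeled $L(q)$, and give each copy one outgoing edge per direction in $\Upsilon$. The copies of $q$ have $k\,w(q)$ edges in total. By (1), we can point these edges so that

$$
\text{every copy of every successor of } q \text{ is entered from some copy of } q. \tag{2}
$$

Spare edges become self-loops. This is a system, whose start state is the only copy of $q_0$.

Given a run $q_0\to\dots\to q_n$, take any copy of $q_n$. By (2), walk backwards to a copy of $q_{n-1}$, then to a copy of $q_{n-2}$, and so on. The walk ends at the only copy of $q_0$. Hence the system produces the word of the run, and its unwinding covers $L(\mathcal D)$.

$\Rightarrow$ Let $c(q)\in\{1,2,\dots,\infty\}$ be the least number of trees that together cover $L_q$. By hypothesis, $c(q_0)=1$.

Suppose that $c(q)$ is finite. Take $c(q)$ trees that cover $L_q$ and delete their roots, leaving $k\,c(q)$ trees. If $q\to q'$, then $L(q)\cdot L_{q'}\subseteq L_q$. So the remaining trees whose root is labeled $L(q')$ cover $L_{q'}$, and there are at least $c(q')$ of them. Distinct successors have distinct labels, so

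$$
\sum_{q\to q'}c(q')\le k\,c(q).
$$

In particular, $c$ is finite on the successors of $q$. As every state is reachable, $c$ is finite everywhere and solves (1). ∎

The first item of the next corollary recovers the complexity bound of [CP18]. The other two come from interpreting weights as numbers of trees.

**Corollary 1.** *Let $\mathcal D$ be as in Theorem 1, and let $c$ be as in its proof.*

1. *Every solution of (1) is bounded by $k^{|Q|-1}$. Hence coverability is in NP.*
2. *If $L(\mathcal D)$ is coverable, then $c$ is the pointwise least solution of (1).*
3. *If $L(\mathcal D)$ is coverable, then some system covers it, and the least number $N$ of states of such a system satisfies*
$$\max_q c(q)\;\le\; N\;\le\;\sum_q c(q)\;\le\;|Q|\cdot N .$$

*Proof.* For item 1, we have $w(q')\le k\,w(q)$ whenever $q\to q'$, and every state is within $|Q|-1$ steps of $q_0$. A solution can thus be guessed in binary and checked in polynomial time.

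For item 2, let $w$ solve (1), and apply the backward walk to the paths that start in $q$. It shows that the trees unwound from the $w(q)$ copies of $q$ cover $L_q$. Hence $c(q)\le w(q)$.

For item 3, the system built from $c$ has $\sum_q c(q)$ states. Conversely, every word of $L_q$ is a suffix of a word of $L(\mathcal D)$. In a covering system with $N$ states, it therefore labels a path from some state. So the trees unwound from the $N$ states cover $L_q$, and $c(q)\le N$. ∎

**Remark 1.** The assumptions on $\mathcal D$ are not spelled out in the statement in [CP18], but none can be dropped. Let $k=2$. One state with three parallel self-loops has a coverable language and no weight distribution.

Next, consider three states with all nine transitions among them. Their weights must be positive, and adding their three inequalities gives $3W\le 2W$ for their total weight $W$. So they admit no weights. If all three are labeled $a$, we get a nondeterministic transducer with the coverable language $a^+$. If they have distinct labels, we can add them as unreachable states to any deterministic transducer with a coverable language.

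## 4 Covering with a Büchi Specification

We now apply the splitting to the sufficient conditions of [CP18, Theorems 3 and 4]. Theorem 1 does not depend on this section.

Let $B=\langle\Upsilon\times\Sigma,S,\delta,s_0,F\rangle$ be a deterministic Büchi automaton with a partial transition function. A run is accepting if it visits $F$ infinitely often. Fix a direction $v_0$ for the root. A tree $\tau$ *realizes* $B$ if, for all $v_1,v_2,\ldots\in\Upsilon$, the automaton accepts

$$(v_0,\tau(\varepsilon))\,(v_1,\tau(v_1))\,(v_2,\tau(v_1v_2))\cdots .$$

Let $M$ be a set of memory values. The memoryless case is $|M|=1$. A *position* is a triple $(q,s,m)\in(Q\cup\{\bot\})\times S\times M$, and it is *free* if $q=\bot$. There are two kinds of steps from $(q,s,m)$ in direction $v$. In both, $m'\in M$ is arbitrary and the value of $\delta$ must be defined.

- A *$v$-move* leads to $(q',\delta(s,(v,L(q'))),m')$, where $q\in Q$ and $q\to q'$.
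- A *$v$-exit with output $\sigma\in\Sigma$* leads to $(\bot,\delta(s,(v,\sigma)),m')$.

Suppose that each position $p$ has a rank $d(p)\in\mathbb N\cup\{\infty\}$, each non-free position has a weight $w(p)\in\mathbb N$, and each $v$-move has a weight $w(p,v,p')\in\mathbb N$. A move is *used* if its weight is positive. A step from $p=(q,s,m)$ to $p'$ is *good* if $d(p')<\infty$ and, in case $s\notin F$, also $d(p')<d(p)$.

**Definition 2.** The pair $(w,d)$ is a *positive weight-ranking* if, for some $m_0\in M$, the position $p_0=(q_0,\delta(s_0,(v_0,L(q_0))),m_0)$ has weight $1$ and finite rank, and the following hold for every position $p=(q,s,m)$ of finite rank and every $v\in\Upsilon$.

- **(R1)** If $p$ is not free, then $\sum_{p'}w(p,v,p')\le w(p)$. Every used $v$-move from $p$ to $p'$ is good and satisfies $w(p,v,p')\ge w(p')$.
- **(R2)** If $p$ is free, or if $\sum_{p'}w(p,v,p')<w(p)$, then $p$ has a good $v$-exit.
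- **(R3)** If $p$ is not free and $w(p)>0$, then every used move from $p$ leads to a position of positive weight. Moreover, every successor of $q$ is the first component of the target of some used move from $p$.

Apart from (R3), these are the conditions of [CP18], imposed only where they are needed. Condition (R3) corresponds to $w(q,\psi,q')>0$ in Definition 1. It is absent from the printed definitions, and some such requirement is necessary.

To see this, let $k=2$, and let $q_0$ have three differently labeled successors that have no transitions of their own. Let $B$ have one accepting state with a loop on every letter. Set all ranks to $0$, set $w(p_0)=1$, and set all other weights to $0$. The printed conditions hold, but $L(\mathcal D)$ is not coverable.

**Theorem 2.** *If $\mathcal D$ and $B$ have a positive weight-ranking, then some tree covers $L(\mathcal D)$ and realizes $B$. If $M$ is finite, this tree can be taken to be the unwinding of a system.*

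*Proof.* We make copies of the positions of finite rank. A non-free position $p=(q,s,m)$ gets $w(p)$ copies, labeled $L(q)$. A free position gets one copy labeled $\sigma$ for each $\sigma\in\Sigma$. There are finitely many copies if $M$ is finite. The start state is the only copy of $p_0$.

The copies of a non-free position $p$ have $w(p)$ edges in each direction $v$. By (R1), we can reserve $w(p,v,p')$ of them for each used $v$-move. By (R1) and (R3), the target $p'$ has between $1$ and $w(p,v,p')$ copies, so we can point the reserved edges onto these copies, entering each of them. By (R2), every other edge, including those from free positions, can follow a good exit in its direction. We point it to the copy labeled by the output of that exit.

Along an infinite path from the start state, the $S$-components follow the run of $B$. The rank is always finite, and it drops whenever the current state of $B$ is outside $F$. Hence $F$ is visited infinitely often, and the unwinding realizes $B$.

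By (R1) and (R3), every run of $\mathcal D$ is the sequence of first components along some path of used moves from $p_0$. Take a copy of the last position and walk backwards, as in Theorem 1. The walk ends at the start state, so the unwinding covers $L(\mathcal D)$. ∎

## 5 Conclusions and Future Work

For a deterministic transducer without unreachable states or parallel transitions, the least weight of a state is the number of trees needed to cover its language. With this interpretation, the characterization of [CP18] follows by deleting roots in one direction and by walking backwards through copies in the other.

We have not addressed whether coverability is NP-hard. For Büchi specifications we proved only a sufficient condition. A natural next step is to seek a necessary one by counting the trees of a cover separately for each state of the specification.

## References

[ACH83] R. L. Adler, D. Coppersmith, and M. Hassner. Algorithms for sliding block codes. *IEEE Trans. Inform. Theory* 29:5–22, 1983.

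[ADQ20] J.-P. Allouche, F. M. Dekking, and M. Queffélec. Hidden automatic sequences. arXiv:2010.00920, 2020.

[BBP00] F. Bassino, M.-P. Béal, and D. Perrin. A finite state version of the Kraft–McMillan theorem. *SIAM J. Comput.* 30:1211–1230, 2000.

[CP18] K. Chatterjee and N. Piterman. Coverability: Realizability lower bounds. arXiv:1804.03454, 2018.

[Dek78] F. M. Dekking. The spectrum of dynamical systems arising from substitutions of constant length. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 41:221–239, 1978.

[FMR00] J. L. Fan, B. H. Marcus, and R. M. Roth. Lossless sliding-block compression of constrained systems. *IEEE Trans. Inform. Theory* 46, 2000.

[MR91] B. H. Marcus and R. M. Roth. Bounds on the number of states in encoder graphs for input-constrained channels. *IEEE Trans. Inform. Theory* 37, 1991.

[PR89] A. Pnueli and R. Rosner. On the synthesis of a reactive module. In *Proc. 16th POPL*, pages 179–190, 1989.
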